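\documentclass[12pt,a4paper,leqno]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{remark}[equation]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\Ex}{\mathbb E\,}
\newcommand{\R}{\mathbb R}
\newcommand{\hr}{\le_{\mathrm{hr}}}
\renewcommand{\Pr}[1]{\mathbb{P}\bigl(#1\bigr)}

\begin{document}

\title{Complete monotonicity of the top gap\\ under a joint hazard rate order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For independent, integrable observations with a common increasing hazard rate,
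the expected gap between the two highest is known to be completely monotone in
the sample size. We extend this to increasing convex functions of the gap (when
integrable). As an inequality for alternating sums, we extend it also to
dependent observations with different distributions, provided that the added
observations are weaker than the initial ones in a joint shifted hazard rate
order. For a finite exchangeable vector with a log-concave density, even the
tail probabilities of the gap are completely monotone, but its expectation need
not be logarithmically convex.
\end{abstract}

The winner of a second-price auction gains the gap between the two highest
values. In reply to a question of Landsberger, Tsirelson \cite[Th.~1]{Ts} showed
that if the $n$ values are independent, identically distributed and integrable,
with an increasing hazard rate, then the expected gap is decreasing,
logarithmically convex and completely monotone in $n$. His argument represents
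the expected gap as the $n$-th moment of a measure, and needs the maximum to
have distribution function $F^n$. We compare the observations two at a time
instead. Under a pairwise hypothesis, which in his setting is just the
increase of the hazard rate, complete monotonicity then extends to dependent
observations with different distributions, and from the gap itself to its
increasing convex functions.

In what follows, $X=(X_l)_{l\in I}$ is a random vector with a finite index set
$I$. For $W\subset I$ with $|W|\ge2$, the gap $D_W$ is the largest of the $X_l$,
$l\in W$, minus the second largest (zero in the case of a tie), and
$D_n=D_{\{1,\dots,n\}}$. Monotonicity is not meant strictly; $\bar F=1-F$; and
$\nabla R_n=R_n-R_{n+1}$. A finite or infinite sequence $(R_n)$ is called
completely monotone if $\nabla^kR_n\ge0$ for all $k\ge0$ and $n$ for which this
difference is defined.\footnote{%
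 By Hausdorff's theorem (see \cite[Th.~1.2]{GP}), an infinite sequence
 $(R_n)_{n\ge n_0}$ is completely monotone if and only if
 $R_n=\int_{[0,1]}p^{n-n_0}\,\nu(\D p)$ for a finite positive measure $\nu$.}

Given distinct $i,j\in I$, denote by $Z$ the vector of all the other
coordinates, handicap $X_j$ by $\de>0$, and consider the inequality
\begin{equation}\label{star}\tag{$*$}
\Pr{(X_j-\de-X_i,\,X_i,\,Z)\in C}\le\Pr{(X_i-X_j+\de,\,X_j-\de,\,Z)\in C}\,.
\end{equation}
Each triple lists a winning margin, the losing value and the bystanders; on the
left the winner is $X_j-\de$, on the right it is $X_i$. We write
$X_j\preceq X_i$ if \eqref{star} holds for all $\de>0$ and all
$C=(t,\infty)\times B$, where $t\ge0$ and $B\subset\R^{|I|-1}$ is Borel. We write
$X_j\preceq^*X_i$ if it holds for all $\de>0$ and all Borel
$C\subset(0,\infty)\times\R^{|I|-1}$.\footnote{%
 Both relations are properties of the law of the whole vector, and are preserved
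 by mixing laws. Without $\de$ and $Z$ they are the joint hazard rate order and
 the joint likelihood ratio order of Shanthikumar and Yao \cite{SY}. The
 handicap is borrowed from the shifted stochastic orders, see \cite{LNS}.}

\begin{theorem}\label{th}
Let $S,J\subset I$ be disjoint, $|S|\ge2$, $J\ne\emptyset$.

(a) If $X_j\preceq X_i$ for all $i\in S$, $j\in J$, then
\begin{equation}\label{main}
\sum_{T\subset J}(-1)^{|T|}\,\Ex g(D_{S\cup T})\ge0
\end{equation}
for every increasing convex $g:[0,\infty)\to[0,\infty)$ such that
$\Ex g(D_S)<\infty$ (all the terms are then finite).

(b) If $X_j\preceq^*X_i$ for all $i\in S$, $j\in J$, then
\[
\sum_{T\subset J}(-1)^{|T|}\,\Pr{D_{S\cup T}>t}\ge0\qquad\text{for all }t\ge0\,.
\]
\end{theorem}

For $|J|=1$, Item (a) says that a weaker newcomer reduces the gap in the
increasing convex order. If $S=\{1,\dots,n\}$, $J=\{n+1,\dots,n+k\}$, and the law
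of $X$ is invariant under permutations of $J$, then the sum in \eqref{main} is
$\nabla^kR_n$, where $R_n=\Ex g(D_n)$.

As in \cite{Ts}, increasing hazard rate means that $\phi=-\log\bar F$ is a
convex function $\R\to[0,\infty]$. The hazard rate order $V\hr U$ means that
$\bar F_V(y)\bar F_U(x)\le\bar F_V(x)\bar F_U(y)$ whenever $x\le y$.

\begin{corollary}\label{cor:ind}
Let $X_1,X_2,\dots$ be independent, and $r\ge0$. Assume that
$X_{r+1},X_{r+2},\dots$ have a common distribution with increasing hazard rate,
and $X_{r+1}\hr X_l$ for $l=1,\dots,r$. Let $g:[0,\infty)\to[0,\infty)$ be
increasing and convex, and $\Ex g(D_{n_0})<\infty$ for some
$n_0\ge\max(r,2)$. Then the sequence $\bigl(\Ex g(D_n)\bigr)_{n\ge n_0}$ is
decreasing, logarithmically convex and completely monotone.
\end{corollary}

The case $r=0$, $n_0=2$, $g(u)=u$ is Tsirelson's theorem. Already for $r=0$ the
corollary adds all moments of order at least $1$, the exponential moments (when
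finite), and $\Ex(D_n-t)_+$. The hazard rates of $X_1,\dots,X_r$ need not be
monotone.

Turning to dependent observations, recall that a density $f$ on $\R^N$ is
Schur-concave if it is symmetric in its arguments and, for all $i\ne j$,
\begin{equation}\label{transfer}
f(y+ue_i-ue_j)\ge f(y)\qquad\text{whenever }0<u<y_j-y_i\,,
\end{equation}
where $e_1,\dots,e_N$ is the standard basis. Every symmetric log-concave density
is such.\footnote{%
 Indeed, $y+ue_i-ue_j$ lies on the segment joining $y$ to the vector obtained
 by exchanging $y_i$ and $y_j$. Examples are the nondegenerate exchangeable
 Gaussian vectors, with correlation of either sign, and the uniform
 distributions on convex bodies invariant under permutations of coordinates.}

\begin{corollary}\label{cor:dep}
Let $(Y_1,\dots,Y_N)$ have a Schur-concave density. Let $r\ge0$,
$n_0=\max(r,2)<N$, and let the real numbers $a_l$ satisfy $a_{r+1}=\dots=a_N$
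and $a_l\ge a_N$ for $l\le r$.

(a) If $X_l=Y_l+a_l$, then $\bigl(\Pr{D_n>t}\bigr)_{n_0\le n\le N}$ is completely
monotone for every $t\ge0$.

(b) If $X_l=\psi(Y_l+a_l)$, where $\psi$ is an increasing concave function on an
open interval that almost surely contains all $Y_l+a_l$, then
$\bigl(\Ex g(D_n)\bigr)_{n_0\le n\le N}$ is completely monotone for every
increasing convex $g\ge0$ such that $\Ex g(D_{n_0})<\infty$.
\end{corollary}

Logarithmic convexity is absent from this corollary because it can fail (Remark
\ref{rem:octa}). The next result shows that, for independent and identically
distributed observations, both hypotheses of Theorem \ref{th} are necessary, and
so is convexity of $g$.

\begin{proposition}\label{prop:sharp}
Let $X_1,X_2,\dots$ be independent, identically distributed, integrable and not
almost surely constant.

(a) The following are equivalent: the hazard rate is increasing;
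$X_2\preceq X_1$; the sequence $(\Ex D_n)_{n\ge2}$ is completely
monotone.\footnote{%
 Necessity of increasing hazard rate is noted in a closing remark of \cite{Ts},
 for complete monotonicity of a function that interpolates the sequence.}

(b) The following are equivalent: $X_1$ has a log-concave density;
$X_2\preceq^*X_1$; the sequence $\bigl(\Pr{D_n>t}\bigr)_{n\ge2}$ is completely
monotone for every $t>0$.

(c) Let $g:[0,\infty)\to[0,\infty)$ be increasing, continuous, and twice
continuously differentiable on $(0,\infty)$. If
$\bigl(\Ex g(D_n)\bigr)_{n\ge2}$ is completely monotone whenever
$X_1=\min(\xi,c)$, with $\xi$ standard exponential and $0<c<\infty$, then $g$ is
convex.
\end{proposition}

Differences of low order have a longer history. For independent, identically
distributed observations, see \cite{PG,Li} on the expected gap as a function of
$n$,\footnote{%
 To make it merely decrease, a decreasing mean residual life is enough. This
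 fact is not contained in Theorem \ref{th}.}
\cite{BP,HW} on stochastic comparison of spacings, and \cite{Wa} on concavity in
$n$ of expected order statistics. The use of Schur-concavity in place of
increasing hazard rate comes from reliability theory \cite{Sp}, and its effect
on normalized spacings is treated in \cite{ES}. For a Schur-concave density and
$g(u)=u$, complete monotonicity can also be deduced from the monotonicity of
these spacings, through the identity in Remark \ref{rem:units}. We know of no
earlier result on the higher differences for nonlinear $g$, or for observations
with different distributions.

We begin with a deterministic identity. Its first half adapts the computation of
expected spacings in \cite{Ts}, which counts the observations above a level $x$.
The minimum over the empty set is $+\infty$.

\begin{lemma}\label{lem:path}
Let $q:\R\to[0,\infty)$ be a locally integrable Borel function vanishing on
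$(-\infty,0]$, and $g(u)=\int_0^uq(s)\,\D s$. Then, for $|W|\ge2$,
\begin{equation}\label{gap}
g(D_W)=\sum_{l\in W}\int_{-\infty}^\infty q(X_l-x)
\prod_{m\in W\setminus\{l\}}\One\{X_m\le x\}\,\D x\,.
\end{equation}
For $S,J$ disjoint, $|S|\ge2$, $J\ne\emptyset$, we have
$\sum_{T\subset J}(-1)^{|T|}g(D_{S\cup T})=A^+-A^-$, where
\begin{align*}
A^+&=\sum_{i\in S}\int_{-\infty}^\infty q(X_i-x)\,
 \One\Bigl\{\max_{m\in S\setminus\{i\}}X_m\le x<\min_{m\in J}X_m\Bigr\}\,\D x\,,\\
A^-&=\sum_{j\in J}\int_{-\infty}^\infty q(X_j-x)\,
 \One\Bigl\{\max_{m\in S}X_m\le x<\min_{m\in J\setminus\{j\}}X_m\Bigr\}\,\D x\,.
\end{align*}
In addition, $0\le A^+\le g(D_S)$.
\end{lemma}

\begin{proof}
The $l$-th term of \eqref{gap} equals
$g\bigl((X_l-\max_{m\in W\setminus\{l\}}X_m)_+\bigr)$. This is $g(D_W)$ if $X_l$
is the only maximal coordinate in $W$, and $0$ otherwise, which proves
\eqref{gap}.

Insert \eqref{gap} into the alternating sum, fix $x$, and put
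$\beta_m=\One\{X_m\le x\}$. For $i\in S$ the coefficient of $q(X_i-x)$ is
\[
\prod_{m\in S\setminus\{i\}}\!\beta_m\;\sum_{T\subset J}(-1)^{|T|}\prod_{m\in T}\beta_m
=\prod_{m\in S\setminus\{i\}}\!\beta_m\;\prod_{m\in J}(1-\beta_m)\,.
\]
For $j\in J$ only the sets $T\ni j$ contribute, and the coefficient of
$q(X_j-x)$ is $-\prod_{m\in S}\beta_m\prod_{m\in J\setminus\{j\}}(1-\beta_m)$.
Integration in $x$ gives $A^+-A^-$. Dropping the restriction
$x<\min_{m\in J}X_m$ turns $A^+$ into $g(D_S)$.
\end{proof}

The mechanism is easiest to see for the mean gap of independent observations
with densities. We treat this case first; the general proof does not depend on
it.

\begin{proposition}\label{prop:easy}
Let $X_l$ be independent and integrable, with distribution functions $F_l$ and
densities $f_l$. Then, for $S,J$ disjoint, $|S|\ge2$, $J\ne\emptyset$,
\begin{multline*}
\sum_{T\subset J}(-1)^{|T|}\,\Ex D_{S\cup T}=\sum_{i\in S,\,j\in J}\;
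\iint\limits_{b<x}\bigl(\bar F_i(b)f_j(x)-f_i(b)\bar F_j(x)\bigr)\times\\
\times\prod_{m\in S\setminus\{i\}}\!F_m(b)\prod_{m\in J\setminus\{j\}}\!\bar F_m(x)
\,\D b\,\D x\,.
\end{multline*}
\end{proposition}

\begin{proof}
Take $q=\One_{(0,\infty)}$ in Lemma \ref{lem:path}. Both $A^+$ and $A^+-A^-$ are
integrable, and
\begin{align*}
\Ex A^+&=\sum_{i\in S}\int\bar F_i(b)\prod_{m\in S\setminus\{i\}}\!F_m(b)
 \prod_{m\in J}\bar F_m(b)\,\D b\,,\\
\Ex A^-&=\sum_{j\in J}\int\bar F_j(x)\prod_{m\in J\setminus\{j\}}\!\bar F_m(x)
 \prod_{m\in S}F_m(x)\,\D x\,.
\end{align*}
In the first line substitute
$\prod_J\bar F_m(b)=\sum_{j}\int_b^\infty f_j(x)\prod_{J\setminus\{j\}}\bar F_m(x)\,\D x$,
and in the second,
$\prod_SF_m(x)=\sum_{i}\int_{-\infty}^xf_i(b)\prod_{S\setminus\{i\}}F_m(b)\,\D b$.
\end{proof}

Where the hazard rates $\la_l=f_l/\bar F_l$ are defined, the first factor of the
integrand equals $\bar F_i(b)\bar F_j(x)\bigl(\la_j(x)-\la_i(b)\bigr)$. Thus, what
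matters is the inequality $\la_i(b)\le\la_j(x)$ for $b<x$; for a common
distribution it says that the hazard rate increases.

From now on neither independence nor densities are assumed, unless stated. The
role of $x-b$ passes to the handicap $\de$. Ties may now have positive
probability, but they affect both estimates below in the favourable direction.

\begin{proof}[Proof of Theorem \ref{th}]
Let $q,g$ be as in Lemma \ref{lem:path}. For $i\in S$, $j\in J$ and $\de>0$
introduce the Borel set
\[
B_{ij\de}=\bigl\{(b,z):\ z_m\le b\text{ for }m\in S\setminus\{i\},\
z_m>b+\de\text{ for }m\in J\setminus\{j\}\bigr\}\,,
\]
and denote by $Z_{ij}$ the vector of the coordinates other than $X_i,X_j$. Some
index attains the maximum over $S$; hence
\[
\One\Bigl\{\max_{m\in S}X_m\le x\Bigr\}\le
\sum_{i\in S}\One\Bigl\{\max_{m\in S\setminus\{i\}}X_m\le X_i\le x\Bigr\}\,.
\]
We insert this into $A^-$ and substitute $x=X_i+\de$ in the $(i,j)$ term:
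\begin{equation}\label{upper}
A^-\le\sum_{i\in S,\,j\in J}\int_0^\infty q(X_j-\de-X_i)\,
\One_{B_{ij\de}}(X_i,Z_{ij})\,\D\de\,.
\end{equation}
At most one index is a strict minimizer over $J$; hence
\[
\One\Bigl\{x<\min_{m\in J}X_m\Bigr\}\ge
\sum_{j\in J}\One\Bigl\{x<X_j<\min_{m\in J\setminus\{j\}}X_m\Bigr\}\,.
\]
We insert this into $A^+$ and substitute $x=X_j-\de$ in the $(i,j)$ term:
\begin{equation}\label{lower}
A^+\ge\sum_{i\in S,\,j\in J}\int_0^\infty q(X_i-X_j+\de)\,
\One_{B_{ij\de}}(X_j-\de,Z_{ij})\,\D\de\,.
\end{equation}
By \eqref{upper}, \eqref{lower} and Tonelli's theorem, $\Ex A^-\le\Ex A^+$ as soon
as
\begin{multline}\label{pair}
\Ex\bigl[q(X_j-\de-X_i)\,\One_{B_{ij\de}}(X_i,Z_{ij})\bigr]\le\\
\le\Ex\bigl[q(X_i-X_j+\de)\,\One_{B_{ij\de}}(X_j-\de,Z_{ij})\bigr]
\end{multline}
for all $i\in S$, $j\in J$, $\de>0$.

(a) Constants cancel in \eqref{main}, so we may assume $g(0)=0$. Being increasing
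and convex, $g$ is continuous on $[0,\infty)$. Let $q$ be its left derivative on
$(0,\infty)$, and $0$ elsewhere. Then $q$ is increasing and left continuous, so
for each $s\ge0$ the set $\{q>s\}$ is empty or equals $(t,\infty)$ for some
$t\ge0$. Apply \eqref{star} to $C=\{q>s\}\times B_{ij\de}$ and integrate over
$s\in(0,\infty)$; this gives \eqref{pair}. Therefore
\[
\Ex A^-\le\Ex A^+\le\Ex g(D_S)<\infty\,,
\]
and $\sum_{T\subset J}(-1)^{|T|}g(D_{S\cup T})$ is integrable, with nonnegative
expectation. The same applies to every nonempty $J'\subset J$ in place of $J$. By
induction on $|J'|$, each $g(D_{S\cup J'})$ is integrable, and \eqref{main}
follows.

(b) Take $q=\frac1\eps\One_{(t,t+\eps)}$. Now \eqref{pair} is \eqref{star} for
$C=(t,t+\eps)\times B_{ij\de}$. Thus \eqref{main} holds for the bounded function
$g(u)=\min\bigl(1,(u-t)_+/\eps\bigr)$, which tends to $\One\{u>t\}$ as
$\eps\to0+$. It remains to use bounded convergence.
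\end{proof}

Two lemmas verify the hypothesis in the situations of the corollaries. The first
is one direction of the bivariate characterization of the hazard rate order
\cite{SY} (see \cite{Sa} for arbitrary distributions); a short proof is included.

\begin{lemma}\label{lem:ind}
Let the coordinates of $X$ be independent. If $X_j-\de\hr X_i$ for all $\de>0$,
then $X_j\preceq X_i$. This is the case, in particular, if $X_j\hr X_i$ and at
least one of the two has increasing hazard rate.
\end{lemma}

\begin{proof}
Let $U=X_i$ and $V=X_j-\de$ have distribution functions $F$ and $G$,
respectively. We claim that, for $a<c\le y$,
\[
\bar G(y)\,\Pr{a<U\le c}\le\bar F(y)\,\Pr{a<V\le c}\,.
\]
We may assume $\bar G(y)>0$, so $\bar G(c)>0$. The inequality
$\bar G(c)\bar F(a)\le\bar G(a)\bar F(c)$ can be written as
$\bar G(c)\,\Pr{a<U\le c}\le\bar F(c)\,\Pr{a<V\le c}$. Multiplying it by
$\bar G(y)/\bar G(c)$ and using $\bar G(y)\bar F(c)\le\bar G(c)\bar F(y)$ we get
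the claim.

Divide a bounded interval $B=(a_0,c_0]$ into equal parts $(a,c]$, apply the claim
to each part with $y=c+t$, and add up. As the mesh tends to $0$, right continuity
of $\bar F,\bar G$ and bounded convergence give
\[
\Ex\bigl[\bar G(U+t)\One_B(U)\bigr]\le\Ex\bigl[\bar F(V+t)\One_B(V)\bigr]\,.
\]
Both sides are finite measures in $B$, so the inequality holds for all Borel
$B\subset\R$. It reads $\Pr{V-U>t,\,U\in B}\le\Pr{U-V>t,\,V\in B}$. Conditioning on
$Z$, which is independent of $(U,V)$, we obtain \eqref{star}.

Finally, convexity of $\phi$ gives
$\phi(x+\de)+\phi(y)\le\phi(x)+\phi(y+\de)$ for $x\le y$. That is, $U-\de\hr U$ for
every $U$ with increasing hazard rate. The order $\hr$ is transitive, and we have
either $X_j-\de\hr X_j\hr X_i$ or $X_j-\de\hr X_i-\de\hr X_i$.
\end{proof}

\begin{lemma}\label{lem:dep}
Let $Y=(Y_1,\dots,Y_N)$ have a density $f$ that satisfies \eqref{transfer} for a
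given pair $(i,j)$. Then $Y_j\preceq^*Y_i$. If $\psi$ is increasing and concave on
an open interval that almost surely contains all $Y_l$, and $X_l=\psi(Y_l)$ for
all $l$, then $X_j\preceq X_i$.
\end{lemma}

\begin{proof}
We list the arguments of $f$ in the order $y_i,y_j,z$. Then \eqref{transfer}
becomes
\begin{equation}\label{transfer2}
f(v,y+\eta,z)\le f(y,v+\eta,z)\qquad\text{for }y>v,\ \eta>0\,.
\end{equation}
For the vector $Y$, the two triples in \eqref{star} have densities
$f(b,b+u+\de,z)$ and $f(b+u,b+\de,z)$ at the point $(u,b,z)$. By
\eqref{transfer2}, the first does not exceed the second when $u>0$. Thus
$Y_j\preceq^*Y_i$.

If $\psi$ is constant, the left-hand side of \eqref{star} for $X$ vanishes.
Otherwise let $L=\inf\psi$ and $M=\sup\psi$. The function $\psi$ takes values in
$(L,M]$, increases strictly while it is less than $M$, and has an increasing
convex inverse $\chi$ on $(L,M)$. Let $C=(t,\infty)\times B$ and
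$\Delta=\{b:L<b<M-\de-t\}$. The event on the left-hand side of \eqref{star} forces
$X_i\in\Delta$. After the substitution $y_i=\chi(b)$ its probability is
\[
\int\!\D z\int_\Delta\D b\;\One_B\bigl(b,\psi(z)\bigr)\,\chi'(b)
\int_{\chi(b+\de+t)}^\infty f\bigl(\chi(b),y,z\bigr)\,\D y\,,
\]
where $\psi$ acts on $z$ coordinatewise. On the right-hand side we keep only the
part $X_j-\de\in\Delta$ and substitute $y_j=\chi(b+\de)$, getting the lower bound
\[
\int\!\D z\int_\Delta\D b\;\One_B\bigl(b,\psi(z)\bigr)\,\chi'(b+\de)
\int_{\chi(b+t)}^\infty f\bigl(y,\chi(b+\de),z\bigr)\,\D y\,.
\]
Put $v=\chi(b)$ and $\eta=\chi(b+\de)-\chi(b)>0$. By convexity,
$\chi'(b)\le\chi'(b+\de)$ almost everywhere, and
$\chi(b+\de+t)\ge\chi(b+t)+\eta$. Since $\chi(b+t)\ge v$, \eqref{transfer2} yields
\[
\int_{\chi(b+\de+t)}^\infty\!f(v,y,z)\,\D y\le
\int_{\chi(b+t)}^\infty\!f(v,y+\eta,z)\,\D y\le
\int_{\chi(b+t)}^\infty\!f(y,v+\eta,z)\,\D y\,,
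\]
and \eqref{star} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ind}]
Let $n\ge n_0$, $k\ge1$, $S=\{1,\dots,n\}$ and $J=\{n+1,\dots,n+k\}$. By Lemma
\ref{lem:ind}, $X_j\preceq X_i$ for all $i\in S$, $j\in J$. Theorem \ref{th}(a) with
$n=n_0$ shows that $R_m=\Ex g(D_m)$ is finite for all $m\ge n_0$. For general $n$
it gives $\nabla^kR_n\ge0$, because the law of $D_{S\cup T}$ depends on $T$ only
through $|T|$. Thus the sequence is completely monotone and, in particular,
decreasing. Hausdorff's representation and the Cauchy--Schwarz inequality give
$R_n^2\le R_{n-1}R_{n+1}$ for $n>n_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
Let $f$ be the density of $Y$. If $a_j\le a_i$, then the density $y\mapsto f(y-a)$
of $Y+a$ satisfies \eqref{transfer} for the pair $(i,j)$, since
$(y_j-a_j)-(y_i-a_i)\ge y_j-y_i$. This applies to all $i\le n<j$ when $n\ge n_0$.
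Moreover, the law of $Y+a$ is invariant under permutations of the indices
$r+1,\dots,N$. We use Lemma \ref{lem:dep} and then Theorem \ref{th}, with $S$ and
$J$ as in the previous proof and $n+k\le N$.
\end{proof}

The converse statements rest on a simple fact about moments; compare
\cite[Th.~1.7]{GP}, where increasing densities are characterized.

\begin{lemma}\label{lem:mom}
Let $\kappa$ be a positive measure on $(0,1]$. If the numbers
$R_n=n\int p^{n-1}\,\kappa(\D p)$, $n\ge2$, are finite and form a completely
monotone sequence, then $\kappa$ has a decreasing, right continuous density.
\end{lemma}

\begin{proof}
Write $R_n=\int_{[0,1]}p^{n-2}\,\nu(\D p)$ and put
$\mu(u)=\int_{(u,1]}p^{-2}\,\nu(\D p)$. By Tonelli's theorem,
$n\int_0^1u^{n-1}\mu(u)\,\D u=R_n$ for $n\ge3$. Hence the finite measures
$p^2\kappa(\D p)$ and $p^2\mu(p)\,\D p$ have the same moments, and so coincide.
\end{proof}

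\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By independence, each of the two relations for the pair $(X_1,X_2)$ implies the
same relation for any two coordinates of $(X_1,\dots,X_N)$. So in both (a) and (b)
the first condition implies the second (Lemmas \ref{lem:ind} and \ref{lem:dep}),
and the second implies the third (Theorem \ref{th}). We show that the third
implies the first.

(a) Let $Q(p)=\inf\{x:F(x)\ge p\}$. By \eqref{gap},
\[
\Ex D_n=n\int_{-\infty}^\infty F^{n-1}(x)\bar F(x)\,\D x
=n\int_{(0,1)}p^{n-1}(1-p)\,\D Q(p)\,.
\]
Lemma \ref{lem:mom} gives $(1-p)\,\D Q(p)=\mu(p)\,\D p$ with $\mu$ decreasing. Thus
$\psi(y)=Q(1-\E^{-y})$ is locally absolutely continuous on $(0,\infty)$, with
decreasing derivative $\mu(1-\E^{-y})$, and so is concave. Therefore the set
$\{(x,y):y>\phi(x)\}=\{(x,y):y>0,\ x<\psi(y)\}$ is convex, that is, $\phi$ is
convex.

(b) Integrating over $t$ and using (a) we see that $\phi$ is convex. Let $L<M$ be
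the endpoints of the support. Then $F$ is continuous on $(-\infty,M)$ and has the
positive, right continuous density $f=\phi'_+\E^{-\phi}$ on $(L,M)$; an atom is
possible only at $M$. For $t>0$ we have
\[
\Pr{D_n>t}=n\,\Ex F^{n-1}(X_1-t)\,.
\]
By Lemma \ref{lem:mom}, the law of $F(X_1-t)$, restricted to $(0,1]$, has a
decreasing right continuous density $\mu_t$. An atom of $X_1$ at $M$ would produce
an atom of this law at $F(M-t)>0$ for small $t$; so there is none. Put $f=0$
outside $(L,M)$. A change of variable shows that $\mu_t(F(x))=f(x+t)/f(x)$ for
almost all $x\in(L,M)$, and then for all, by right continuity. Hence this ratio
decreases in $x$, and $f(x)f(x+2t)\le f^2(x+t)$. Being measurable and midpoint
concave on $(L,M)$, $\log f$ is concave.

(c) We may assume $g(0)=0$. Let $q=g'$ on $(0,\infty)$ and $q=0$ elsewhere. For
$0<x<c$ we have $\Ex q(X_1-x)=\E^{-x}h(c-x)$, where
\[
h(u)=\int_0^ug'(s)\E^{-s}\,\D s+g'(u)\E^{-u}\,.
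\]
By \eqref{gap} and the substitution $p=1-\E^{-x}$,
\[
\Ex g(D_n)=n\int_0^{1-\E^{-c}}p^{n-1}\,h\bigl(c+\log(1-p)\bigr)\,\D p\,.
\]
By Lemma \ref{lem:mom}, the continuous function $h$ increases on $(0,c)$. Since
$h'(u)=\E^{-u}g''(u)$ and $c$ is arbitrary, $g''\ge0$.
\end{proof}

\begin{remark}\label{rem:units}
Let $X_1,\dots,X_N$ be exchangeable, with order statistics
$X_{1:N}\le\dots\le X_{N:N}$. Let $q,g$ be as in Lemma \ref{lem:path},
$R_n=\Ex g(D_n)$, and $R_2<\infty$. The expected total utility of the winners in a
Vickrey auction of $k$ units is
\[
U_k=\Ex\sum_{l=1}^kg(X_{N-l+1:N}-X_{N-k:N})\,,\qquad0\le k\le N-1\,.
\]
It is related to the top gap by
\begin{equation}\label{units}
\binom Nk\nabla^kR_{N-k}=U_{k+1}-2U_k+U_{k-1}\qquad\text{for }1\le k\le N-2\,.
\end{equation}
Indeed, let $K_x$ be the number of coordinates above $x$, and
$v_k=\int\One\{K_x=k\}\sum_lq(X_l-x)\,\D x$. Then $U_k=\Ex(v_1+\dots+v_k)$. Summing
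$A^+$ and $A^-$ over all $J$ of size $k$, with $S$ the complement of $J$, we get
$v_{k+1}$ and $v_k$, respectively; this proves \eqref{units}.

Since $\nabla^kR_n=\nabla^kR_{n+1}+\nabla^{k+1}R_n$, the sequence $(R_2,\dots,R_N)$
is completely monotone if and only if $U_k$ is convex in $k$. By Theorem \ref{th},
this holds when $X_2\preceq X_1$ and $g$ is convex. For $g(u)=u$ the increments
$U_k-U_{k-1}=k\,\Ex(X_{N-k+1:N}-X_{N-k:N})$ are the expected normalized spacings,
and we recover their monotonicity, known from \cite{BP,ES}.
\end{remark}

\begin{remark}\label{rem:octa}
The expected gap of an exchangeable vector with a log-concave density need not be
logarithmically convex. Let $X$ be uniform on the convex body
\[
\{x\in\R^4:\ |\bar x|\le1,\ |x_l-\bar x|\le1\text{ for }l=1,\dots,4\}\,,
\qquad\bar x=\tfrac14(x_1+\dots+x_4)\,.
\]
The three spacings $(u,v,w)$, listed from the top, are uniform on
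\[
\{u,v,w\ge0:\ 3u+2v+w\le4,\ u+2v+3w\le4\}\,.
\]
The half $u\ge w$ of this set is the tetrahedron with vertices $(0,0,0)$,
$(\frac43,0,0)$, $(0,2,0)$, $(1,0,1)$ and centroid $(\frac7{12},\frac12,\frac14)$;
the other half is its mirror image. So the expected spacings are
$\frac5{12},\frac12,\frac5{12}$, and the normalized ones are $\frac5{12},1,\frac54$.
By \eqref{units},
\[
\Ex D_2=\tfrac34\,,\qquad\Ex D_3=\tfrac9{16}\,,\qquad\Ex D_4=\tfrac5{12}\,,
\]
and $(\Ex D_3)^2=\frac{81}{256}>\frac{80}{256}=\Ex D_2\cdot\Ex D_4$.
\end{remark}

\begin{remark}
In Corollary \ref{cor:ind} the hazard rate order cannot be replaced with the usual
stochastic order, even if all the hazard rates increase. Let $X_1,X_2,X_3$ be
independent, where $X_1,X_2$ have the standard exponential distribution function
$F$, and $X_3$ has the log-concave survival function
$\bar G(x)=\min(1,\E^{-x},\frac13\E^{-\eps x})\le\bar F(x)$, $0<\eps<1$. By Lemma
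\ref{lem:path},
\[
\Ex D_2-\Ex D_3=\int_0^\infty\bar G(x)F(x)\bigl(2-3F(x)\bigr)\,\D x\,.
\]
As $\eps\to0+$, this tends to
\[
\frac13\int_0^{2/3}\frac{p(2-3p)}{1-p}\,\D p+\int_{2/3}^1p(2-3p)\,\D p
=\frac8{27}-\frac13\log3<0\,.
\]
Thus, for small $\eps$, the stochastically smaller newcomer widens the expected
gap.
\end{remark}

\end{document}
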